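\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\newcommand{\Acc}{\operatorname{Acc}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Beating chance uniformly: $d+1$ examples suffice\\ for every class of VC dimension $d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bleakley and Ramdas showed that one example from each of two distinct distributions is enough to classify better than chance. We determine how many examples are needed to do so by a guaranteed amount. For every hypothesis class of VC dimension $d$, we construct a fixed rule that sees one labeled and $d$ unlabeled examples, is never worse than chance, and has accuracy at least $1/2+\gamma^{2d+2}/2$ whenever some hypothesis has accuracy $1/2+\gamma$. The two distributions are arbitrary, and the number of examples does not depend on $\gamma$. The number $d+1$ is exact: for a class of half-spaces of VC dimension $d$, no rule using $d$ labeled examples has a guaranteed advantage, even without noise. When the hypothesis class contains a Bayes classifier, our rule has advantage at least $c_d\TV(P,Q)^{d+2}$, and no fixed number of examples can improve this exponent. The proof rests on an inequality that bounds the Kolmogorov--Smirnov distance of any VC class by a functional of Cram\'er--von Mises type. It extends to partial concepts, unknown class priors and multiclass problems, and gives a signed form of sample compression with exactly $d$ points.
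\end{abstract}

\section{Introduction}

How many examples does it take to be sure of beating chance by a definite amount? Let $P$ and $Q$ be unknown probability measures on a measurable space $\Omega$. A \emph{labeled example} is a pair $(Y,L)$ in which $L$ is a fair sign, with $Y\sim P$ if $L=+1$ and $Y\sim Q$ if $L=-1$. An \emph{unlabeled example} is $Y$ alone, and has law $M=(P+Q)/2$. A \emph{rule} is a measurable, possibly randomized, procedure that sees some independent examples and predicts the label of a fresh target. Its accuracy $\Acc$ is the overall probability that it is right, and its \emph{advantage} is $\Acc-1/2$.

Bleakley and Ramdas \cite{BR} proved that one example from each class gives a positive advantage whenever $P\ne Q$, on every countably generated space. They also asked for lower bounds like those available with unlimited data. To recall these, let
\[
 f=\frac{d(P-Q)}{d(P+Q)},\qquad \TV=\int|f|\,dM,\qquad \Delta=\int f^2\,dM .
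\]
Then $\E[L\mid Y]=f(Y)$, the number $\TV$ is the total variation distance between $P$ and $Q$, and $\TV^2\le\Delta\le\TV$. The Bayes classifier has advantage $\TV/2$. In Euclidean space, the one-nearest-neighbor (1-NN) rule has limiting advantage $\Delta/2\ge\TV^2/2$ \cite{CH,DGL}. The advantages found in \cite{BR} are instead a squared maximum mean discrepancy and a Cram\'er--von Mises integral. These can be arbitrarily small when $\TV=1$. As we shall see, this is unavoidable with one example from each class, even if the two classes are separated by a line in the plane.

A guarantee at a fixed sample size requires some restriction on how $P$ and $Q$ differ. We use the standard one. Let $\cH$ be a class of measurable \emph{concepts} $h:\Omega\to\{-1,1\}$, and let $\ip\cdot\cdot$ be the inner product of $L^2(M)$. The advantage of $h$ is $\ip fh/2$. Put
\[
 D=\sup_{h\in\cH}|\ip fh|=\sup_{h\in\cH}\bigl|P(h=1)-Q(h=1)\bigr|,
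\]
the Kolmogorov--Smirnov distance of $\cH$. We say that a given supply of examples yields a \emph{uniform advantage} for $\cH$ if, for every $\epsilon>0$, some rule has advantage bounded below by a positive constant on all pairs with $D\ge\epsilon$.

The VC dimension of $\cH$ is the largest number $d$ of points on which it realizes every sign pattern. Classical theory \cite{VC,DGL} supplies a guarantee once the sample size is of order $d/D^2$, which grows without bound as the signal weakens. Our main result is that $d+1$ examples always suffice, and that only one of them needs a label. A single rule, depending only on $\cH$, satisfies
\begin{equation}\label{eq:main}
 \Acc\ \ge\ \frac12+c_d\,\frac{D^{2d+2}}{\Delta^{d}},
 \qquad c_d=\frac1{2(2^{d+1}-1)^2},
\end{equation}
for all $P\neq Q$. We prove two matching impossibility results for half-spaces. First, $d$ examples yield no uniform advantage, even if all are labeled. Second, when $D=\TV$, the expression $D^{2d+2}/\Delta^d$ is optimal up to a constant factor at every fixed sample size $n\ge d+1$, over the whole possible range of $(\TV,\Delta)$.

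The closest earlier work on very small samples concerns weak learning without noise, where the labels are given exactly by a member of $\cH$. There, Helmbold and Warmuth \cite{HW} obtain an advantage that is inverse polynomial in $d$ from slightly fewer than $2d$ examples, and Goldman, Kearns and Schapire \cite{GKS} show that nearly $d$ can be necessary. Their advantage is much larger than ours, but their setting is the extreme case $D=1$. For small $D$, a sample size independent of $D$ can be extracted from a sample compression scheme by handing it a random subsample. The known general schemes have size $2^{O(d)}$ \cite{MY} and, recently, $O(d^2\log^2d)$ \cite{Cai}. The conjectured size $O(d)$ \cite{FW} would still not identify the threshold. Our proof uses no compression scheme, and it covers partial concept classes, which need not have one of bounded size \cite{AHHM}.

Two ingredients are borrowed. One is the random-question classifier of \cite{BR}, which asks the same binary question of the labeled data and of the target. Related squaring arguments appear in \cite{Lehmann,BG}. The other is the polynomial identity behind Smolensky's proof of the Sauer--Shelah lemma \cite{Smolensky}. The new step is to integrate this identity against a tensor power of $P-Q$. This shows that its coefficients, regarded as functions of one point with $d$ others held fixed, are good questions.

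Section~\ref{sec:upper} constructs the rule and proves \eqref{eq:main}. Section~\ref{sec:lower} proves optimality. Section~\ref{sec:perclass} treats designs with a prescribed number of examples from each class. Section~\ref{sec:ext} gives the extensions to signed compression, multiclass problems and unknown priors.

\section{A uniform advantage from \texorpdfstring{$d+1$}{d+1} examples}\label{sec:upper}

\subsection{Questions built from missing patterns}

We make one measurability assumption throughout: for each finite pattern of labels, the set of tuples on which $\cH$ realizes that pattern is measurable. This holds for countable classes and for semialgebraic ones. We also allow \emph{partial} concepts, which are defined only on a measurable subset of $\Omega$ \cite{AHHM}. A partial concept realizes a pattern on a tuple only if it is defined at all its points, and the supremum in $D$ is over concepts defined $M$-almost everywhere (with $D=0$ if there are none). Concepts defined everywhere are called \emph{total}.

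Suppose $\cH$ has VC dimension at most $d$. On each tuple $x\in\Omega^{d+1}$, some sign pattern is realized by no concept. Fix a measurable choice
\[
 \sigma(x)=(\sigma_1(x),\dots,\sigma_{d+1}(x))\in\{-1,1\}^{d+1}
\]
of such a \emph{missing pattern}, for instance the lexicographically first. For a nonempty set $S\subseteq\{1,\dots,d+1\}$ and for $w\in\Omega^d$, define the question
\begin{equation}\label{eq:question}
 q_{S,w}(y)=\prod_{i\in S}\sigma_i(x),
 \qquad\text{where $x$ is $w$ with $y$ inserted at position $\min S$.}
\end{equation}
There are $N=2^{d+1}-1$ choices of $S$. We write $q=q_{S,W}$ for the random question in which $S$ is uniform and, independently, $W=(W_1,\dots,W_d)\sim M^d$. The next lemma says that any function correlated with a concept is also correlated with $q$.

\begin{lem}\label{lem:key}
Let $M$ be any probability measure on $\Omega$, let $h\in\cH$ be defined $M$-almost everywhere, and let $g\in L^2(M)$. Then
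\[
 \ip gh^{2d+2}\ \le\ N^2\,\|g\|^{2d}\;\E\ip gq^2 .
\]
\end{lem}

\begin{proof}
Let $h$ be defined at $x_1,\dots,x_{d+1}$. Since $h$ does not realize $\sigma(x)$, we have $h(x_i)=-\sigma_i(x)$ for some $i$. Hence $\prod_i\bigl(h(x_i)+\sigma_i(x)\bigr)=0$, and expanding gives
\[
 \prod_{i=1}^{d+1}h(x_i)=-\sum_{S\ne\emptyset}\ \prod_{i\in S}\sigma_i(x)\prod_{j\notin S}h(x_j).
\]
Multiply by $\prod_i g(x_i)$ and integrate against $M^{d+1}$. The left side becomes $\ip gh^{d+1}$. In the term indexed by $S$, the variable $x_{\min S}$ does not occur in $\prod_{j\notin S}h(x_j)$. Integrating this variable first therefore produces the factor $\ip g{q_{S,w}}$, where $w$ lists the other $d$ variables. Since $|h|=1$, we obtain
\[
 |\ip gh|^{d+1}\le N\,\E\Bigl[\,|\ip gq|\prod_{j=1}^d|g(W_j)|\Bigr]
 \le N\bigl(\E\ip gq^2\bigr)^{1/2}\|g\|^d,
\]
by the Cauchy--Schwarz inequality and the independence of the $W_j$.
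\end{proof}

\subsection{The rule and its accuracy}

Given one labeled example $(X,L_X)$, unlabeled examples $W_1,\dots,W_d$ and a target $Y$, the \emph{missing-pattern rule} acts as follows.
\begin{enumerate}
\item Draw $S$ uniformly and form the question $q=q_{S,W}$.
\item Predict $L_X$ if $q(Y)=q(X)$, and predict $-L_X$ otherwise.
\end{enumerate}

\begin{theo}\label{theo:main}
Let $\cH$ have VC dimension at most $d$. For all $P\ne Q$, the missing-pattern rule satisfies
\[
 \Acc=\frac12+\frac12\,\E\ip fq^2\ \ge\ \frac12+c_d\,\frac{D^{2d+2}}{\Delta^d}.
\]
In particular, it is never worse than chance, and if some $h\in\cH$ has advantage $\gamma$, then the rule has advantage at least $\gamma^{2d+2}/2$.
\end{theo}

\begin{proof}
The prediction is $L_Xq(X)q(Y)$. Given $(S,W)$, the signs $L_Xq(X)$ and $Lq(Y)$ are independent, and each has mean $\ip fq$. Thus
\[
 2\Acc-1=\E\bigl[L_Xq(X)\,Lq(Y)\bigr]=\E\ip fq^2 .
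\]
Apply Lemma~\ref{lem:key} with $g=f$, so that $\|g\|^2=\Delta$, and take the supremum over $h$. The last assertion follows from $D\ge2|\gamma|$, $\Delta\le1$ and $N\le2^{d+1}$.
\end{proof}

\begin{rem}
In the design of \cite{BR} one has $X\sim P$ and $Z\sim Q$. With $d$ unlabeled examples in addition, predicting $+1$ with probability $\frac12+\frac14\bigl(q(X)-q(Z)\bigr)q(Y)$ gives the same accuracy. On a countably generated space, one can also replace $q$, with probability $1/2$, by a question drawn from the dictionary of \cite{BR}. This halves the guaranteed advantage and makes the advantage strictly positive for every $P\ne Q$, including pairs with $D=0$.
\end{rem}

\subsection{Bounds in terms of total variation}

If $\cH$ contains a Bayes classifier or its negative, then $D=\TV$. Theorem~\ref{theo:main} then gives fixed-sample counterparts of the Cover--Hart bound.

\begin{cor}\label{cor:tv}
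If $D=\TV$, the missing-pattern rule has accuracy at least $\frac12+c_d\TV^{d+2}$. If in addition $|f|$ is constant, as when labels are flipped at a constant rate, its accuracy is at least $\frac12+c_d\TV^2$.
\end{cor}

\begin{proof}
Use $\Delta\le\TV$ for the first bound and $\Delta=\TV^2$ for the second.
\end{proof}

\noindent In the second case, $d+1$ examples achieve a fixed fraction of the advantage that 1-NN achieves with infinitely many, whatever the noise rate.

\medskip
\noindent\textbf{Example 1. \emph{Half-spaces}.}
For $d\ge1$, write the points of $\R^d$ as $(t,u)\in\R^{d-1}\times\R$. Let $\cH_d=\{h_a:a\in\R^d\}$, where $h_a(t,u)=1$ if $u>a\cdot(1,t)$ and $h_a(t,u)=-1$ otherwise. Given $d+1$ points $(t_i,u_i)$, choose $\lambda\ne0$ with
\[
 \sum_i\lambda_i(1,t_i)=0,\qquad \sum_i\lambda_iu_i\le0 .
\]
Some $\lambda_i$ is positive. The pattern that is $+1$ exactly where $\lambda_i>0$ is missing, since a concept $h_a$ realizing it would give $\sum_i\lambda_i\bigl(u_i-a\cdot(1,t_i)\bigr)>0$. On $d$ points with affinely independent $t_i$, every pattern is realized. Thus $\cH_d$ has VC dimension $d$, and each question is answered by solving one linear system.

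For $d=1$, the nonconstant questions are $\pm\operatorname{sign}(y-w)$. For atomless laws with distribution functions $F$ and $G$, the advantage is then $\frac13\int(F-G)^2\,dM$. In this sense, $\E\ip fq^2$ extends the Cram\'er--von Mises functional to an arbitrary VC class.

\medskip
\noindent\textbf{Example 2. \emph{Gaussians with a common unknown covariance}.}
Let $P$ and $Q$ be Gaussian on $\R^d$, with the same positive-definite covariance and with means at Mahalanobis distance $r>0$. Euclidean 1-NN with one example from each class beats chance here \cite{BR}. For $d\ge2$, however, its advantage tends to zero as the variance of an independent uninformative coordinate grows, while $\TV$ stays fixed.

Up to sign, the Bayes classifier is an almost-everywhere limit of members of $\cH_d$, so $D=\TV=\operatorname{erf}(r/\sqrt8)$. If $p_+$ and $p_-$ are the two densities, then
\[
 \Delta=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int\bigl(\sqrt{p_+}-\sqrt{p_-}\bigr)^2=2\bigl(1-e^{-r^2/8}\bigr)\le2\TV^2,
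\]
by the classical inequality $\operatorname{erf}(z)^2\ge1-e^{-z^2}$. The missing-pattern rule therefore has accuracy at least $\frac12+\TV^2/8^{d+1}$, uniformly over the means and the covariance.

\section{The failure of \texorpdfstring{$d$}{d} examples and the optimality of the bound}\label{sec:lower}

Finite VC dimension is necessary, by a standard argument. Suppose $\cH$ realizes every pattern on $2k$ points. Split them at random into two equal halves, and let $P$ and $Q$ be uniform on the halves, so that $D=1$. With $n<k$ labeled examples, the target repeats a training point with probability at most $n/k$. Otherwise each label has conditional probability at most $k/(2k-n)$. Letting $k\to\infty$ shows that no fixed $n$ yields a uniform advantage when the VC dimension is infinite.

\subsection{A matching bound for half-spaces}

\begin{theo}\label{theo:lower}
Let $d\ge1$, $n\ge0$, $m,\beta\in(0,1]$ and $\kappa>0$. For every rule that uses $n$ labeled examples in $\R^d$, there are $P,Q$ such that, for the class $\cH_d$,
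\[
 D=\TV=m\beta,\qquad \Delta=m\beta^2,\qquad
 \Acc\le\frac12+\frac n2\binom n{d+1}\frac{D^{2d+2}}{\Delta^d}+\kappa .
\]
\end{theo}

\noindent For $n\le d$ the binomial coefficient vanishes, so there is no uniform advantage, even among pairs with $D=1$. As $m$ and $\beta$ vary, $(\TV,\Delta)$ takes every value with $0<\TV^2\le\Delta\le\TV\le1$. The choice $\beta=1$ shows that the exponent $d+2$ in Corollary~\ref{cor:tv} is optimal for every fixed $n\ge d+1$.

We place the data on both sides of a random hyperplane, at distances spread over many orders of magnitude. For $a\in\R^d$, a sign $\zeta$ and a parameter $B>0$, let $R_{a,\zeta}$ be the law of
\[
 \bigl(T,\ a\cdot(1,T)+\zeta e^{V}\bigr),
 \qquad T\sim\operatorname{Unif}[0,1]^{d-1},\quad V\sim\operatorname{Unif}[0,B],
\]
with $T$ and $V$ independent. This law has a density and is concentrated on $\{h_a=\zeta\}$. Let $a\sim\mathcal N(0,\rho^2I_d)$, and let $s$ be an independent fair sign.

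\begin{lem}\label{lem:hide}
For every $\kappa>0$ there are $B$ and $\rho$ with the following property. For each $k\le d+1$ and $\zeta\in\{-1,1\}^k$, the mixture
$\E_{a,s}\bigl[R_{a,s\zeta_1}\otimes\dots\otimes R_{a,s\zeta_k}\bigr]$
is within $\kappa$, in total variation, of a law that does not depend on $\zeta$.
\end{lem}

\noindent We prove this in Section~\ref{app:hide}. The unknown hyperplane masks all but one linear combination of the $d+1$ vertical displacements. The sign $s$ masks the sign of that combination, and its size is governed by the largest displacement alone.

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
Take $B$ and $\rho$ from the lemma. Given $(a,s)$, let the class with label $\ell$ have law
\[
 (1-m)\delta_0+m\sum_{\zeta=\pm1}\frac{1+s\ell\zeta\beta}{2}\,R_{a,\zeta}.
\]
Then $f=0$ at the origin and $f=s\beta h_a$ elsewhere. Hence $D=\TV=m\beta$ and $\Delta=m\beta^2$, so that $D^{2d+2}/\Delta^d=m^{d+2}\beta^2$. It suffices to bound the accuracy averaged over $(a,s)$.

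Number the training examples $1,\dots,n$ and the target $0$. They can be generated as follows. Each is \emph{active} with probability $m$. An inactive example lies at the origin and has an independent fair label. An active example receives a fair sign $\zeta_i$, a point from $R_{a,\zeta_i}$, and the label $L_i=s\zeta_i\eta_i$, where the $\eta_i$ are independent signs of mean $\beta$. Condition on the set of active examples.

\smallskip
\noindent\emph{Case 1: The target is inactive.} Its label is independent of all that the rule sees, and the accuracy is $1/2$.

\smallskip
\noindent\emph{Case 2: The target and at most $d$ others are active.} The labels and the $\eta_i$ are jointly independent of $(a,s)$, and $\zeta_i=sL_i\eta_i$. Conditionally on the labels and the $\eta_i$, Lemma~\ref{lem:hide} therefore applies to the active points. So the experiment is within $\kappa$ of one in which the points are independent of the labels, and the accuracy is at most $1/2+\kappa$.

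\smallskip
\noindent\emph{Case 3: The target and at least $d+1$ others are active.} This case has probability at most $\binom n{d+1}m^{d+2}$. Condition further on $a$, the $\zeta_i$ and all the points. The sign $s$ remains fair. The laws of a training label under $s=1$ and $s=-1$ are at total variation distance at most $\beta$, so those of the $n$ training labels are at distance at most $n\beta$. The prediction $\widehat L$ is independent of $\eta_0$ given $s$. Therefore
\[
 \E[L_0\widehat L]=\frac{\beta\zeta_0}2\Bigl(\E[\widehat L\mid s=1]-\E[\widehat L\mid s=-1]\Bigr)\le n\beta^2,
\]
and the accuracy is at most $1/2+n\beta^2/2$. Combining the three cases proves the theorem.
\end{proof}

\begin{rem}\label{rem:design}
Prescribing the training labels does not help. A rule designed for a fixed sequence of $n$ labels can be run whenever $n$ random examples happen to carry that sequence, with a coin flip otherwise. Theorem~\ref{theo:lower} thus applies to it, with the middle term multiplied by $2^n$. In particular, one example from each class yields no uniform advantage for linearly separable classes in the plane.
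\end{rem}

\subsection{The dependence of the constant on the dimension}

The constant $c_d=1/(2N^2)$ is exponentially small. In the generality of Theorem~\ref{theo:main}, it has to be.

\begin{prop}\label{prop:constant}
For each $d\ge1$ there is a partial concept class $\mathcal G_d$ on a countable set, of VC dimension at most $d$, such that every rule using $n$ labeled examples satisfies
\[
 \inf_{P,Q:\,D=1}\Acc\ \le\ \frac12+\frac1{2N}\binom nd .
\]
\end{prop}

\noindent The construction is in Section~\ref{app:partial}. With $d+1$ examples, the best constant in \eqref{eq:main} that is valid for all partial classes thus lies between $1/(2N^2)$ and $(d+1)/(2N)$.

\section{A prescribed number of examples from each class}\label{sec:perclass}

We now return to designs in which the rule receives the same number of examples from $P$ as from $Q$.

\begin{theo}\label{theo:perclass}
Let $d\ge1$.
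\begin{enumerate}
\item[(a)] For every $\cH$ of VC dimension at most $d$, the bound \eqref{eq:main} can be achieved with $d+1$ examples from each class.
\item[(b)] For the partial class $\mathcal G_d$, there is no uniform advantage with $d$ examples from each class.
\item[(c)] For some total class of VC dimension at most $d$, there is no uniform advantage with $d-1$ examples from each class.
\end{enumerate}
\end{theo}

\begin{proof}
For (a), arrange the examples in $d+1$ pairs, each with one member from each class, and keep one member of each pair according to a fair coin. This produces $d+1$ independent labeled examples. Part (b) is proved in Section~\ref{app:partial}.

For (c), let $\Omega$ be the disjoint union of the planes $\mathbb F_p^2$ over primes $p>d$. Let each concept equal $+1$ exactly on the graph of a polynomial of degree less than $d$ in one of these planes. If $d+1$ distinct points lie on a common graph, the pattern $(+,\dots,+,-)$ is missing. Otherwise $(+,\dots,+)$ is missing. Let $P$ be uniform on a uniformly random graph in $\mathbb F_p^2$, and let $Q$ be uniform on $\mathbb F_p^2$, so that $D\ge1-1/p$. With probability at least $1-d^2/p$, the target and the $d-1$ examples from $P$ have distinct first coordinates. Their second coordinates are then independent and uniform, whatever the label of the target. The average accuracy is thus at most $1/2+d^2/p$.
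\end{proof}

For total classes with $d=1$, the smaller of the two candidate numbers is the right one.

\begin{theo}\label{theo:one}
For every countable total class of VC dimension at most one, there is a rule that uses only $X\sim P$ and $Z\sim Q$ and has accuracy at least $\frac12+D^3/750$ for all $P,Q$.
\end{theo}

\noindent The proof, in Section~\ref{app:one}, decomposes the concept class into five chains and applies the order rule of \cite{BR} to one of them. By Remark~\ref{rem:design}, the exponent $3$ is optimal, and no such theorem holds in VC dimension two.

\section{Extensions}\label{sec:ext}

\subsection{Signed sample compression with \texorpdfstring{$d$}{d} points}

The sample compression conjecture asks that each concept agree, on any finite set, with a single function reconstructed from $O(d)$ points of that set and $O(d)$ bits. If linear combinations of such functions are allowed, then $d$ unlabeled points and $d+1$ bits suffice.

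\begin{cor}\label{cor:signed}
Let $\cH$ have VC dimension at most $d$, and let $h\in\cH$.
\begin{enumerate}
\item[(a)] On each finite set $E$ where $h$ is defined, $h$ is a linear combination of the questions $q_{S,w}$ with $w\in E^d$.
\item[(b)] Let $M$ be a probability measure under which $h$ is defined almost everywhere, and let $\epsilon>0$. There is a function $\alpha$ such that
\[
 \bigl\|h-\E[\alpha(S,W)\,q_{S,W}]\bigr\|_{L^2(M)}^2\le\epsilon,
 \qquad \E\,\alpha(S,W)^2\le N^2\epsilon^{-d}.
\]
\end{enumerate}
\end{cor}

\begin{proof}
For (a), let $M$ be uniform on $E$. By Lemma~\ref{lem:key}, a function orthogonal to all these questions is orthogonal to $h$.

For (b), define the bounded operator $A\alpha=\E[\alpha(S,W)q_{S,W}]$ between the two $L^2$ spaces. Its adjoint is $A^*g=\ip g{q_{S,W}}$. Put
\[
 \lambda=\epsilon^{d+1}/N^2,\qquad g=\lambda(AA^*+\lambda I)^{-1}h,\qquad \alpha=A^*g/\lambda .
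\]
Then $h=A\alpha+g$, and $u:=\ip gh=\|g\|^2+\lambda\|\alpha\|^2$. Lemma~\ref{lem:key} gives
\[
 u^{2d+2}\le N^2\|g\|^{2d}\lambda^2\|\alpha\|^2\le N^2\lambda\,u^{d+1}.
\]
Hence $u\le\epsilon$, which implies both bounds.
\end{proof}

\noindent The number of terms in (a) may grow with $E$, so this does not prove the conjecture itself.

\subsection{Multiclass problems}\label{sec:multi}

Let the label be uniform on $[K]=\{1,\dots,K\}$, with class laws $P_1,\dots,P_K$ whose average is $M$. Let $\cH$ consist of measurable maps $\Omega\to[K]$. A nonempty subset of $[K]^k$ is a \emph{pseudo-cube} if, for each of its members and each coordinate, it has another member that differs in that coordinate only. The \emph{DS dimension} of $\cH$, introduced by Daniely and Shalev-Shwartz \cite{DS}, is the largest $k$ such that the patterns realized on some $k$ points contain a pseudo-cube. For $K=2$ it is the VC dimension.

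\begin{theo}\label{theo:multi}
For all $d$ and $K\ge2$ there is $c(d,K)>0$ with the following property. For every $\cH$ of DS dimension at most $d$, some rule uses one labeled and $d$ unlabeled examples, always has accuracy at least $1/K$, and has accuracy at least $1/K+c(d,K)\gamma^{2d+2}$ whenever some $h\in\cH$ has accuracy $1/K+\gamma$ with $\gamma>0$.
\end{theo}

\noindent The number of examples does not depend on $K$, and most classes may be absent from the training data. See Section~\ref{app:multi} for the proof.

\subsection{An unknown prior on the class of the target}

With one example from each class, no rule beats chance for all $P\neq Q$ and all unknown class priors \cite{BR}. With more examples, the advantage can be made independent of the prior.

\begin{cor}
Let $\cH$ have VC dimension at most $d$. There is a rule using $d+2$ examples from each class whose two class-conditional accuracies are equal and, for $P\neq Q$, at least $\frac12+\frac12c_dD^{2d+2}/\Delta^d$.
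\end{cor}

\begin{proof}
Use $d$ pairs and fair coins to generate $W\sim M^d$, and form $q$. With the remaining examples $X,X'\sim P$ and $Z,Z'\sim Q$, predict $+1$ with probability
\[
 \frac12+\frac18\bigl(q(X)-q(Z)\bigr)\Bigl(q(Y)-\frac{q(X')+q(Z')}2\Bigr)\in[0,1].
\]
Given $q$ and $L$, the two bracketed factors are independent, with means $2\ip fq$ and $L\ip fq$. Each class-conditional accuracy is therefore $\frac12+\frac14\E\ip fq^2$, and Lemma~\ref{lem:key} applies.
\end{proof}

\section{Conclusion}

A fixed number of examples yields a uniform advantage for a concept class exactly when its VC dimension $d$ is finite. In that case $d+1$ examples suffice, however weak the signal, and in general $d$ do not. When the class contains a Bayes classifier, the optimal worst-case advantage at any fixed sample size $n\ge d+1$ is of order $\TV^{2d+2}/\Delta^d$.

Three gaps remain. Without any assumption on the Bayes classifier, the best exponent of $D$ alone lies between $d+2$ and $2d+2$. For total classes with $d\ge2$, the number of examples needed from each class is either $d$ or $d+1$. Finally, we have proved that the constant must be exponentially small only when partial classes are allowed.

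\appendix
\renewcommand\thesubsection{\thesection.\Roman{subsection}}
\section{Appendix}

\subsection{Hiding the sides of \texorpdfstring{$d+1$}{d+1} points (from Section~\ref{sec:lower})}\label{app:hide}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
By taking marginals, it suffices to treat $k=d+1$. Condition on $T_1,\dots,T_{d+1}$, and let $G$ be the $(d+1)\times d$ matrix with rows $(1,T_i)$. Almost surely any $d$ rows are linearly independent. The kernel of $G^{\mathsf T}$ is then spanned by a unit vector $\lambda$ with no zero coordinate. The vector of last coordinates of the points is $U=Ga+\xi$, where $\xi_i=s\zeta_ie^{V_i}$.

\smallskip
\noindent\emph{Step 1: The hyperplane masks $d$ directions.}
Let $G^+=(G^{\mathsf T}G)^{-1}G^{\mathsf T}$. The map
\[
 U\longmapsto(G^+U,\ \lambda\cdot U)=(a+G^+\xi,\ \lambda\cdot\xi)
\]
is a linear bijection that does not depend on $\zeta$. For each vector $v$, the total variation distance between $\mathcal N(v,\rho^2I_d)$ and $\mathcal N(0,\rho^2I_d)$ tends to zero as $\rho\to\infty$. For fixed $B$, dominated convergence shows that the same holds for the distance between the laws of $(a+G^+\xi,\lambda\cdot\xi)$ and $(a,\lambda\cdot\xi)$. The latter pair has independent components.

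\smallskip
\noindent\emph{Step 2: The remaining direction.}
We have $\lambda\cdot\xi=s\sum_ib_ie^{V_i}$, where $b_i=\lambda_i\zeta_i\ne0$. Since $s$ is an independent fair sign, $\lambda\cdot\xi$ has the law of $se^{\Lambda}$, where $\Lambda=\log|\sum_ib_ie^{V_i}|$. We claim that the total variation distance between the laws of $\Lambda$ and $\max_iV_i$ tends to zero as $B\to\infty$.

With probability $1-O(B^{-1/2})$, one $V_i$ exceeds all the others by more than $\sqrt B$. Fix $i$ and the other coordinates. Let $v_*$ be their maximum, and put $r=\sum_{j\ne i}b_je^{V_j}$. On the possibly empty interval $J=(v_*+\sqrt B,B)$, the function $\phi(v)=\log|b_ie^v+r|$ satisfies
\[
 |\phi(v)-v|\le C,\qquad |\phi'(v)-1|\le Ce^{-\sqrt B}
\]
for all large $B$. Here $C$ and the threshold for $B$ depend only on $\lambda$. In particular $\phi$ is increasing, and the endpoints of $\phi(J)$ are within $C$ of those of $J$. By a change of variables, every Borel set $E$ satisfies
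\[
 \bigl|\operatorname{Leb}(J\cap\phi^{-1}E)-\operatorname{Leb}(J\cap E)\bigr|\le2C+CBe^{-\sqrt B}.
\]
Divide by $B$, integrate over the other coordinates and sum over $i$. This proves the claim.

\smallskip
\noindent\emph{Step 3: Choice of parameters.}
The law of $(a,se^{\max_iV_i})$ does not depend on $\zeta$, and there are finitely many $\zeta$. By dominated convergence in the $T_i$, we can choose $B$ so that the average error in Step~2 is at most $\kappa/2$ for all $\zeta$. We then choose $\rho$ so that the same is true in Step~1.
\end{proof}

\subsection{The partial class \texorpdfstring{$\mathcal G_d$}{Gd} (from Sections~\ref{sec:lower} and~\ref{sec:perclass})}\label{app:partial}

We use the usual secret-sharing device: each missing pattern is split among its $d+1$ points. A point of the domain is a triple $(k,t,z)$, where $k>2d$ is even, $t\in[k]$, and $z$ assigns a vector $z_e\in\{-1,1\}^e$ to each $(d+1)$-subset $e\subseteq[k]$ containing $t$. A \emph{frame} is a list of points $x_t=(k,t,z^t)$, $t\in[k]$. It determines the coordinatewise products
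\[
 \sigma_e=\prod_{t\in e}z^t_e\in\{-1,1\}^e .
\]
For every frame and every $b\in\{-1,1\}^k$ with $b|_e\ne\sigma_e$ for all $e$, the class $\mathcal G_d$ contains the partial concept $x_t\mapsto b_t$, undefined off the frame. Any $d+1$ distinct points of a frame determine $e$ and $\sigma_e$ by themselves, and no concept realizes $\sigma_e$ on them. So the VC dimension is at most $d$.

In both proofs below, $b$ is uniform among vectors with $k/2$ entries of each sign. We specify a sign $s$ independent of $b$ and a random array $(\sigma_e)$ with $\sigma_e\ne b|_e$, and draw a frame uniformly among those producing this array. Then $P$ and $Q$ are uniform on $\{x_t:sb_t=1\}$ and $\{x_t:sb_t=-1\}$, so that $D=1$.

Let $I$ be the set of indices of the training examples and the target. Up to an error $o(1)$ in total variation as $k\to\infty$, these indices form a uniformly random tuple of distinct elements, independent of $s$ and of the labels. Moreover, any proper subfamily of the factors $(z_e^t)_{t\in e}$ is uniform, whatever $\sigma_e$ is. The observed points thus carry no information about $L$ beyond $(\sigma_e)_{e\subseteq I}$.

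\begin{proof}[Proof of Proposition~\ref{prop:constant}]
Take $s=1$, and let the $\sigma_e$ be independent and uniform on the $N$ patterns other than $b|_e$. The two values of $L$ have equal likelihood unless, for some $e\subseteq I$ containing the target, $\sigma_e$ equals $b|_e$ with the target's sign reversed. This has probability at most $\binom nd/N$. Hence the average accuracy is at most $\frac12+\binom nd/(2N)+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:perclass}(b)]
Let $s$ be a fair sign, and let $\sigma_e=(\theta_e,\dots,\theta_e)$. If $b$ is constant on $e$, let $\theta_e$ be the opposite of that constant. Otherwise let $\theta_e$ be an independent fair sign. Among the $2d+1$ indices in $I$, the vector $b$ is constant on exactly one $(d+1)$-set, which consists of the target and the $d$ examples of its class. For that set, $\theta_e=-sL$. Conditionally on either value of $L$, the signs $(\theta_e)_{e\subseteq I}$ are therefore independent and fair. The average accuracy is $\frac12+o(1)$.
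\end{proof}

\subsection{Classes of VC dimension one (from Section~\ref{sec:perclass})}\label{app:one}

\begin{proof}[Proof of Theorem~\ref{theo:one}]
\emph{Step 1: A single chain.}
Consider laws $P,Q$ on $\R$. Let $\Phi$ be the difference of their distribution functions, and $\Phi_-$ its left limit. The order rule predicts $+1$ on the event $\{Y\le X<Z\}\cup\{Z<X,\ Z<Y\}$. By the exact formula in the appendix of \cite{BR}, its advantage is
\[
 \frac14\int\Phi^2\,d(P+Q)+\frac18\int\Phi_-^2\,d(P+Q)
\]
plus a nonnegative sum over atoms. We have $d(\Phi^3)=(\Phi^2+\Phi\Phi_-+\Phi_-^2)\,d\Phi$ and $|d\Phi|\le d(P+Q)$. Since $\Phi$ vanishes at $\pm\infty$, it follows that
\[
 2\sup|\Phi|^3\le\int|d(\Phi^3)|\le\frac32\int(\Phi^2+\Phi_-^2)\,d(P+Q).
\]
The advantage is thus at least $\sup|\Phi|^3/6$.

Now let $\{C_j\}_{j\ge1}$ be measurable subsets of $\Omega$, totally ordered by inclusion, and put $\tau(x)=\sum_j2^{-j}\mathbf 1\{x\notin C_j\}$. If $x\in C_j$ and $y\notin C_j$, then $\tau(y)\ge\tau(x)+2^{-j}$. So each $C_j$ is a sublevel set of $\tau$. The order rule applied to $\tau(X),\tau(Y),\tau(Z)$ therefore has advantage at least $\sup_j|P(C_j)-Q(C_j)|^3/6$.

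\smallskip
\noindent\emph{Step 2: Five chains.}
We use the known tree structure of classes of VC dimension one; see \cite{BD}. Identify each concept $h$ with the set $\{h=1\}$. Fix $A_0\in\cH$ and let $\cH'=\{A\triangle A_0:A\in\cH\}$. This class contains $\emptyset$ and has VC dimension at most one. Hence any two of the sets $I_x=\{A\in\cH':x\in A\}$ are nested or disjoint.

It follows that $\cH'$ has a total order $\preceq$ in which every $I_x$ is an interval. For a finite subfamily, list the leaves of the inclusion tree from left to right. The general case follows by compactness, because each interval constraint involves only three members.

For $A\in\cH'$, put $U_A=\bigcup_{A'\preceq A}A'$ and $U'_A=U_A\setminus A$. Both sets are measurable and increase with $A$, the second by the interval property. Also
\[
 \mathbf 1_{A\triangle A_0}=\mathbf 1_{A_0}+\mathbf 1_{U_A\setminus A_0}-\mathbf 1_{U'_A\setminus A_0}-\mathbf 1_{U_A\cap A_0}+\mathbf 1_{U'_A\cap A_0}.
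\]
As $A$ varies, each of the five sets on the right ranges over a countable chain. If $D_j$ is the supremum of $|P(C)-Q(C)|$ over the $j$th chain, then $D_1+\dots+D_5\ge D$. Choose a chain uniformly and apply Step~1. By convexity, the advantage is at least $(D/5)^3/6=D^3/750$.
\end{proof}

\subsection{The multiclass rule (from Section~\ref{sec:multi})}\label{app:multi}

\begin{proof}[Proof of Theorem~\ref{theo:multi}]
\emph{Step 1: A replacement for the missing pattern.}
Let $\Gamma\subseteq[K]^{d+1}$ contain no pseudo-cube. Then every real function on $\Gamma$ is a sum of $d+1$ functions, the $i$th of which ignores coordinate $i$. This is a case of the polynomial method of Hanneke, Meng, Moran and Shaeiri \cite{HMMS}, and it can be seen directly. If it failed, some nonzero function on $\Gamma$ would be orthogonal to all such sums. It would sum to zero along every coordinate line, and its support would be a pseudo-cube.

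For each such $\Gamma$ and each $j\in[K]$, fix functions $G_{\Gamma,j,i}:[K]^d\to\R$ with
\begin{equation}\label{eq:multi}
 \mathbf 1\{b=(j,\dots,j)\}=\sum_{i=1}^{d+1}G_{\Gamma,j,i}(b_{-i})\qquad(b\in\Gamma),
\end{equation}
where $b_{-i}$ omits coordinate $i$. These finitely many functions are bounded by some $C=C(d,K)>0$. Let $\Gamma(x)$ be the set of patterns that $\cH$ realizes on $x\in\Omega^{d+1}$. For $v\in[K]^d$ and $w\in\Omega^d$, define
\[
 q_{j,i,v,w}(y)=G_{\Gamma(x),j,i}(v)/C\in[-1,1],
\]
where $x$ is $w$ with $y$ inserted at position $i$. Let $q$ be this question with $w=W\sim M^d$ and with $(j,i,v)$ uniform among its $J=(d+1)K^{d+1}$ values.

\smallskip
\noindent\emph{Step 2: Integration.}
Put $\nu_j=P_j-M$, so that $|\nu_j|\le KM$, and write $\nu_j(q)=\int q\,d\nu_j$. If $h$ has accuracy $1/K+\gamma$, then $\frac1K\sum_j\nu_j(h=j)=\gamma$. Choose $j$ with $\nu_j(h=j)\ge\gamma$. In \eqref{eq:multi}, take $\Gamma=\Gamma(x)$ and $b=(h(x_1),\dots,h(x_{d+1}))$, and integrate against $\nu_j^{d+1}$. Integrating $x_i$ first in the $i$th term gives
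\[
 \gamma^{d+1}\le CK^d\sum_{i,v}\E\bigl|\nu_j(q_{j,i,v,W})\bigr|
 \le CK^dJ\Bigl(\E\sum_{\ell=1}^K\nu_\ell(q)^2\Bigr)^{1/2}.
\]

\smallskip
\noindent\emph{Step 3: The rule.}
Given the labeled example $(X,L_X)$, predict $\ell$ with probability
\[
 \frac1K+\frac{q(X)q(Y)}{K-1}\Bigl(\mathbf 1\{\ell=L_X\}-\frac1K\Bigr).
\]
These numbers are nonnegative and sum to one. Given $q$, the accuracy is
\[
 \frac1K+\frac1{K-1}\Bigl(\frac1{K^2}\sum_\ell P_\ell(q)^2-\frac1KM(q)^2\Bigr)
 =\frac1K+\frac{\sum_\ell\nu_\ell(q)^2}{K^2(K-1)} .
\]
Taking expectations and applying Step~2 completes the proof.
\end{proof}

\end{document}
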